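# On the exaggerated bias of distillation: does it compound across layers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nagarajan et al. proved that, in linear regression, self-distillation exaggerates the bias of gradient flow towards the top eigendirections of the data. Their theorem gives the sign of this effect for one layer and the squared loss, and they asked whether the effect compounds in multi-layer models. We first extend the theorem to fully connected linear networks of any depth, with one output and arbitrary data. The size of the effect is determined up to factors that do not depend on depth, so it does not compound, and a long-trained teacher can even reverse it. Next, when the eigendirections feed orthogonal outputs, we give a necessary and sufficient condition for the effect. Here it does compound, by one factor of the initialization scale per layer. Finally, we turn to the cross-entropy loss. We prove the effect in two logistic regression settings, one of which has a sharp temperature threshold, and we bound it for smooth nonlinear networks trained with finite step sizes.

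## 1 Introduction

Knowledge distillation [2] fits a student model to the outputs of a trained teacher. A student that shares the teacher's architecture could reproduce those outputs exactly, yet in practice it does not [3].

Nagarajan et al. [1] trace this deviation to the optimizer. Take two eigendirections of the data with eigenvalues $\lambda_1>\lambda_2$, and inspect the student and the teacher at times when their weights agree along the first. Let $R$ be the ratio of the student's weight to the teacher's along the second. Their Theorem 4.1 states that $R<1$ for gradient flow on linear regression.

That proof uses a closed form in which each eigendirection evolves on its own. A second layer or the cross-entropy loss couples the directions, and the evidence in [1] for these settings is experimental. Does the inequality survive the coupling, and how small can $R$ be? Our answers follow.

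(i) **Any depth, any dataset.** For deep linear networks with one output, we bound $R$ from above and below, uniformly in depth, width and initialization scale. For an early-stopped teacher, $R<1$ and $R$ has order $\lambda_2/\lambda_1$ (Theorem 3.1).

(ii) **Compounding across layers.** When the eigendirections feed orthogonal outputs, we characterize the datasets on which $R<1$ always holds. With $L\ge3$ layers and a small initialization scale $\alpha$, we show that $R$ is asymptotic to an explicit multiple of $\alpha^L$ (Theorem 3.2).

(iii) **Cross-entropy.** We prove $R<1$ for a logistic teacher and a logit-matching student, for elliptical inputs and arbitrary labels. On orthogonal inputs we find exactly the temperatures at which $R<1$ always holds (Theorem 4.1).

(iv) **Nonlinear networks.** For smooth networks of any depth, with Gaussian inputs and single-index labels, we prove a bound of order $\lambda_2/\lambda_1$ on the first-layer weights (Theorem 4.2).

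### 1.1 Gaps left by the linear theory

These results go beyond the theorem of [1] in three ways.

1. They contain it, as the one-layer case of Theorem 3.1(b).
2. They give the size of the effect. This answers the compounding question of [1, §7] for both classes of deep linear networks above.
3. They show that additional hypotheses are unavoidable. The unrestricted statement is false at every depth $L\ge2$, and it is false for the cross-entropy loss at temperature one.

## 2 Background and Notation

Let $\mathbf v_k$ be orthonormal eigenvectors, with eigenvalues $\lambda_k>0$, of $\mathbf X^\top\mathbf X$ for a data matrix $\mathbf X$. For a population loss we use the input covariance instead. We fix two eigendirections and call them $1$ and $2$. They need not be the top two; we only require
$$\kappa:=\lambda_2/\lambda_1<1.$$

The teacher is trained on the labels until time $T$. The student starts from the same initialization and is trained on the teacher's outputs at time $T$. Write $\beta_k(t)$ and $\tilde\beta_k(\tilde t)$ for the components of their predictors along $\mathbf v_k$. A pair $(t,\tilde t)$ with $0<t<T$ is **matched** if $\tilde\beta_1(\tilde t)=\beta_1(t)$. For such a pair, set
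$$R=\left|\frac{\tilde\beta_2(\tilde t)}{\beta_2(t)}\right|,\qquad q=\frac{\beta_1(t)}{\beta_1(T)}.$$
Thus $q$ is the fraction of its target that the student has reached along direction $1$.

**Deep linear networks.** The predictor is $\mathbf B=\mathbf W_L\cdots\mathbf W_1$. All layers follow gradient flow on $\frac12\|\mathbf X\mathbf B^\top-\mathbf Y\|_F^2$, starting from
$$\mathbf W_1(0)=0,\qquad \mathbf W_l(0)=\alpha\mathbf O_l\quad(l\ge2),$$
where $\alpha>0$ and $\mathbf O_l\mathbf O_l^\top=\mathbf I$. With $L=1$ and one output, this is the model of [1].

Let $\mathbf B^\star$ be the minimum-norm least-squares solution, and let $\mathbf b_k=\mathbf B^\star\mathbf v_k$. We study two cases.

- *One output.* The data are arbitrary, and $b_k=\mathbf b_k$ and $\beta_k=\mathbf B\mathbf v_k$ are scalars.
- *Orthogonal outputs.* The vectors $\mathbf b_k$ are pairwise orthogonal. We set $b_k=\|\mathbf b_k\|$ and $\beta_k=\|\mathbf B\mathbf v_k\|$. This is the usual alignment assumption [14, 15], and it holds for autoencoders.

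We assume $b_1,b_2\neq0$ throughout. We write $z_k=\beta_k(T)/b_k$ for the fraction of direction $k$ that the teacher has fitted.

## 3 Depth compounds the exaggeration with orthogonal outputs, but not with one output

Define $\Gamma(x)=-\log(1-x)/x$ for $0<x<1$, and $\Gamma(x)=\infty$ for $x\ge1$. This function tends to $1$ as $x\to0$, and $\Gamma(1/2)<1.39$.

**Theorem 3.1 (informal; see §B.2 for the full version and proof).** *Consider a network with one output, any depth and any initialization scale, on any dataset.*

*(a) At every matched pair,*
$$\frac{z_2}{z_1}\cdot\frac1{\Gamma(qz_1)}<R<\frac{z_2}{z_1}\cdot\Gamma(q),\qquad\text{and}\qquad \kappa<\frac{z_2}{z_1}<\kappa\,\Gamma(z_1).$$

*(b) If $z_1<1/(1+\chi)$, then $R<1$ at every matched pair. Here $\chi\in[0,1]$ is the largest share of the growth of $\beta_1$ that is due to the upper layers.*

*(c) If $L\ge2$ and the labels have a component below direction $2$, then every sufficiently long-trained teacher has matched pairs with $R>1$.*

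When $L=1$ we have $\chi=0$ and $z_1<1$, so (b) holds unconditionally and recovers the theorem of [1]. At every depth, $z_1\le1/2$ suffices. If also $q\le1/2$, then (a) gives
$$0.86\,\kappa<R<1.93\,\kappa .$$
Adding layers therefore cannot strengthen the effect by more than a constant factor.

The reason is that the upper layers multiply all eigendirections by one common gain. This gain also causes the reversal in (c). It keeps growing while the bottom directions are being fitted, which pushes the directions already fitted past their targets. Direction $1$ corrects this overshoot faster than direction $2$, so eventually $z_2>z_1$.

### 3.1 When the effect compounds

With orthogonal outputs, each eigendirection has a gain of its own.

**Theorem 3.2 (informal; see §B.3 for the full version and proof).** *With orthogonal outputs, $R<1$ for all initialization scales, stopping times and matched pairs if and only if*
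$$\lambda_1b_1^{2-2/L}\ge\lambda_2b_2^{2-2/L}.$$
*Moreover, if $\lambda_1b_1>\lambda_2b_2$ and $q,z_1\in(0,1)$ are held fixed, then as $\alpha\to0$,*
$$R\asymp\alpha^2\log(1/\alpha)\quad(L=2),\qquad R\asymp\alpha^L\quad(L\ge3).$$

In the same limit, Theorem 3.1 keeps $R$ above $\kappa/\Gamma(qz_1)$ for a network with one output. The two settings thus give opposite answers to the compounding question.

**Connection to prior theory.** Depth and small initialization are known to make a single model learn its modes one after another [14, 15, 17]. The factor $\alpha^L$ is an additional suppression, since $R$ compares the student with a teacher that already has this bias.

## 4 Distillation exaggerates the bias under cross-entropy

We next consider logistic regression, trained by gradient flow from zero. The student uses either the cross-entropy loss at temperature $\tau$, or its high-temperature limit, the squared loss on logits [2].

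**Theorem 4.1 (informal; see §C.1 for the full version and proof).**

*(a) For elliptical inputs, such as Gaussians of any covariance, and for arbitrary labels, a logit-matching student has $R<1$ at every matched pair.*

*(b) For orthogonal training inputs, $R<1$ holds for all datasets, stopping times and matched pairs if and only if $\tau\ge\tau^\star$. The constant $\tau^\star$ lies in $(1,1.05)$, and numerically $\tau^\star\approx1.006$.*

Part (a) needs no restriction on the stopping time, although all eigendirections are coupled.

In part (b), each eigendirection is a training point, so the result is also a statement about confidence. Suppose that $\tau\ge\tau^\star$ and that the student agrees with a teacher checkpoint on one point. Then the student is less confident than the checkpoint on every point of lower confidence, and more confident on every point of higher confidence. This is the pattern that [1, §3] observes empirically against the final teacher.

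### 4.1 Exaggerated bias in nonlinear networks

The experiments of [1] track $\|\mathbf W\mathbf v_k\|$, where $\mathbf W$ is the first layer of a nonlinear network. The next result bounds this quantity.

**Theorem 4.2 (informal; see §C.2 for the full version and proof).** *Let the teacher and the student be smooth networks, possibly of different architectures, whose first layers start at zero. Train them by gradient descent on the population cross-entropy loss, with Gaussian inputs and single-index labels. Then*
$$\|\tilde{\mathbf W}(\tilde t)\mathbf v_2\|\le O(\kappa)\cdot\max_{u\le t}\|\mathbf W(u)\mathbf v_2\|.$$
*The constant depends only on the smoothness of the networks, the training times in units of $1/\lambda_1$, and the teacher's progress along direction $1$.*

The proof shows that the teacher's largest weight along a low eigendirection is of first order in the eigenvalue, while the student's weight is at most of second order. The networks are not linearized at any point.

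## 5 Relation to Existing Work

**Distillation as spectral regularization.** Mobahi et al. [4] showed that self-distillation amplifies explicit regularization in a Hilbert space, and Dong et al. [5] related distillation to early stopping. The comparison at matched times is due to [1], which is the closest work to this one. Later papers analyze the risk of self-distilled ridge and spectral estimators [6, 7, 8, 9], iterated self-training [10], and transfer by SGD [11]. Das and Sanghavi [6] also treat regularized logistic regression. These works concern models that are linear in their parameters. We know of no earlier extension of the matched-time inequality to several layers or to cross-entropy.

**Distillation in factorized models.** Phuong and Lampert [12] identify the limit reached by a deep linear student. Xie et al. [13] compare convergence speeds with and without distillation, in generalized linear models and in rank-one matrix approximation. Our results concern the direction in which the student's path departs from the teacher's.

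**Training dynamics.** The reduction in §B.1 uses the standard mode decomposition and conservation law of deep linear networks [14, 15, 16]. The time scales in §B.3 are familiar from work on incremental learning [14, 17]. Watanabe et al. [18] study deep linear networks with one output on anisotropic data, without distillation. The form of the gradient under elliptical inputs in §C.1 is classical; see [20]. The use of Stein's lemma in §C.2 follows Mousavi-Hosseini et al. [19].

## 6 Discussion and Future Work

Two conclusions stand out.

1. *Whether depth strengthens the effect depends on the structure of the outputs.* A gain shared by all eigendirections leaves its order unchanged, while separate gains make it compound.
2. *The stopping time and the temperature can change the sign of the effect.* Linear regression shows neither phenomenon.

For one output, it remains open whether $z_1<1$ alone implies $R<1$. It would also be useful to interpolate between Theorems 3.1 and 3.2 for general multi-output data, and to find the temperature threshold for more than two classes. Appendix A lists the limitations of our results.

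## References

[1] V. Nagarajan, A. K. Menon, S. Bhojanapalli, H. Mobahi, S. Kumar. On student-teacher deviations in distillation: does it pay to disobey? NeurIPS, 2023. arXiv:2301.12923.

[2] G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531.

[3] S. Stanton, P. Izmailov, P. Kirichenko, A. Alemi, A. G. Wilson. Does knowledge distillation really work? NeurIPS, 2021.

[4] H. Mobahi, M. Farajtabar, P. Bartlett. Self-distillation amplifies regularization in Hilbert space. NeurIPS, 2020.

[5] B. Dong, J. Hou, Y. Lu, Z. Zhang. Distillation ≈ early stopping? Harvesting dark knowledge utilizing anisotropic information retrieval for overparameterized neural network. 2019.

[6] R. Das, S. Sanghavi. Understanding self-distillation in the presence of label noise. arXiv:2301.13304.

[7] D. Pareek, S. Du, S. Oh. Understanding the gains from repeated self-distillation. arXiv:2407.04600.

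[8] H. Dang, P. Patil, A. Rinaldo. Optimal unconstrained self-distillation in ridge regression: strict improvements, precise asymptotics, and one-shot tuning. arXiv:2602.17565.

[9] R. Lecoiu, D. Mukherjee, P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.

[10] M. Wu, A. Y. Yang, Q. Sun. Why self-training helps and hurts: denoising vs. signal forgetting. arXiv:2602.14029.

[11] W. Wu, F. Zhang, H. Zhang, C. Fang. What makes a strong model? A unified spectral analysis of knowledge transfer over high-dimensional linear regression. arXiv:2606.01292.

[12] M. Phuong, C. Lampert. Towards understanding knowledge distillation. ICML, 2019.

[13] A. Xie, L. Schmidt, J. Duchi. Two mathematical models of knowledge distillation. arXiv:2611.17230.

[14] A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.

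[15] G. Gidel, F. Bach, S. Lacoste-Julien. Implicit regularization of discrete gradient dynamics in linear neural networks. NeurIPS, 2019.

[16] S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.

[17] D. Gissin, S. Shalev-Shwartz, A. Daniely. The implicit bias of depth: how incremental learning drives generalization. ICLR, 2020.

[18] T. Watanabe, R. Karakida, J. Teramae. Depth improves training-time scaling for difficult tasks in deep linear networks. arXiv:2610.35514.

[19] A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, M. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. arXiv:2209.14863.

[20] K.-C. Li, N. Duan. Regression analysis under link violation. Annals of Statistics, 1989.

# Appendix

## A Limitations

1. The first layer starts at zero, as in the theorem of [1]. Random first layers are not covered.
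2. The reversal results determine a sign. We do not claim that the reversal is large.
3. Theorem 4.2 is weaker than the other results. It compares the student with the teacher's running maximum, its constant is exponential in the rescaled training time, and it excludes ReLU. It gives exaggeration only when $\kappa$ is small enough.
4. Theorems 4.1(a) and 4.2 concern population losses. None of the theorems makes a claim about test error.

## B Proofs for deep linear networks

### B.1 Preliminaries

**Hitting times.** For $k=1,2$, suppose that $\beta_k$ increases strictly from $0$ on $[0,T]$, after a change of sign if needed. Suppose also that the student solves $\dot{\tilde\beta}_k=G_k(\tilde\beta_k)$ from $0$, where $G_k$ is smooth, positive on $[0,\beta_k(T))$ and zero at $\beta_k(T)$. By separation of variables, the student reaches the level $\beta_k(t)$ at time
$$S_k(t)=\int_0^t\frac{\dot\beta_k(u)}{G_k(\beta_k(u))}\,du. \tag{1}$$
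A matched pair has $\tilde t=S_1(t)$. Hence $R<1$ if $S_1(t)<S_2(t)$, and $R>1$ if $S_1(t)>S_2(t)$.

**Reduction of the network.** In both cases of §2, $\mathbf B^\star=\sum_j\mathbf e_j\mathbf y_j^\top$ with orthonormal $\mathbf e_j$. Each $\mathbf y_j$ lies in a span $V_j$ of eigenvectors, and the $V_j$ are mutually orthogonal. With one output there is a single term, and with orthogonal outputs each $V_j$ is a line.

Put $\mathbf e_j^L=\mathbf e_j$ and $\mathbf e_j^{l-1}=\mathbf O_l^\top\mathbf e_j^l$. These vectors are orthonormal for each $l$. Consider weights of the form
$$\mathbf W_1=\sum_j\mathbf e_j^1\mathbf w_j^\top,\qquad \mathbf W_l=\alpha\mathbf O_l+\sum_j(a_j-\alpha)\,\mathbf e_j^l(\mathbf e_j^{l-1})^\top,\qquad\mathbf w_j\in V_j.$$
For $l\ge2$ they satisfy $\mathbf W_l\mathbf e_j^{l-1}=a_j\mathbf e_j^l$ and $\mathbf W_l^\top\mathbf e_j^l=a_j\mathbf e_j^{l-1}$. So $\mathbf B=\sum_ja_j^{L-1}\mathbf e_j\mathbf w_j^\top$.

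The negative gradient of the loss in $\mathbf B$ is $\sum_j\mathbf e_j\mathbf r_j^\top$, where $\mathbf r_j=\mathbf X^\top\mathbf X(\mathbf y_j-a_j^{L-1}\mathbf w_j)\in V_j$. By the chain rule, the flow preserves the form above, with
$$\dot{\mathbf w}_j=a_j^{L-1}\mathbf r_j,\qquad\dot a_j=a_j^{L-2}\langle\mathbf r_j,\mathbf w_j\rangle,\qquad\text{and hence}\qquad a_j^2=\alpha^2+\|\mathbf w_j\|^2. \tag{2}$$
The initialization has this form. The solution exists for all time, since a gradient flow on a nonnegative loss travels a finite distance in finite time. The student obeys the same equations, with $b_k$ replaced by $\beta_k(T)$.

### B.2 One output

Let $A=\|\mathbf W_L\cdots\mathbf W_2\|=a^{L-1}$ be the teacher's gain, with $A=1$ if $L=1$.

**Theorem B.1.** *Consider a network with one output, and let $L\ge1$, $\alpha>0$ and $T>0$.*

*(a) We have $\kappa<z_2/z_1<\kappa\,\Gamma(z_1)$. Every matched pair satisfies*
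$$\frac{z_2}{z_1\,\Gamma(qz_1)}<R<\frac{z_2}{z_1}\,\Gamma(q).$$

*(b) Suppose $z_1<1$. Then*
$$\chi:=\sup_{0<u\le T}\frac{(\log A)'(u)}{(\log|\beta_1|)'(u)}$$
*lies in $[0,1]$. If $(1+\chi)z_1\le1$, every matched pair has $R<1$.*

*(c) Suppose $L\ge2$, and $b_k\ne0$ for some $k$ with $\lambda_k<\lambda_2$. For every sufficiently large $T$, all matched pairs with sufficiently small $q$ have $R>1$, and such pairs exist.*

**Proof.** Measure each model's time by $\int A^2\,dt$, using its own gain. This is an increasing bijection of $[0,\infty)$, so it changes none of the claims. We keep the names $t,\tilde t,T$, and primes denote derivatives in the new time.

With $h=1/A$ and $w_k=\langle\mathbf w,\mathbf v_k\rangle$, equation (2) becomes
$$w_k'=\lambda_k(hb_k-w_k),\qquad h=(\alpha^2+\|\mathbf w\|^2)^{-(L-1)/2}. \tag{3}$$
For all $\lambda\ge0$, define
$$\omega(\lambda,u)=\lambda\int_0^ue^{-\lambda(u-r)}h(r)\,dr,\qquad g=\frac\omega h,\qquad D(\lambda,u)=h(0)+\int_0^ue^{\lambda r}h'(r)\,dr. \tag{4}$$
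Then $w_k=b_k\,\omega(\lambda_k,\cdot)$ and $\beta_k=b_k\,g(\lambda_k,\cdot)$. Integration by parts gives
$$h-\omega=e^{-\lambda u}D. \tag{5}$$
We write $\tilde g$ for the student's version of $g$, so that $\tilde\beta_k=\beta_k(T)\,\tilde g(\lambda_k,\cdot)$. Steps 1 and 2 apply to both models.

*Step 1: the gain increases.* Let $L\ge2$ and $N=\langle\mathbf w,\mathbf w'\rangle$, so that $h'$ has the sign of $-N$. We have $N(0)=0$ and $N'(0)=\|\mathbf w'(0)\|^2>0$.

Suppose that $N$ has a first positive zero $u_0$. Then $h'<0$ on $(0,u_0)$. So $D(\cdot,u_0)$ decreases strictly from $h(u_0)>0$ to $-\infty$; let $\bar\lambda$ be its zero. By (3) and (5), $(\bar\lambda-\lambda_k)w_kw_k'\ge0$ at $u_0$ for every $k$.

Since $h'(u_0)=0$, we also have $w_k''=-\lambda_kw_k'$ at $u_0$. Using $N(u_0)=0$, we obtain
$$N'(u_0)=\|\mathbf w'\|^2+\sum_k(\bar\lambda-\lambda_k)w_kw_k'\ge\|\mathbf w'\|^2>0.$$
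The last inequality holds because the smooth autonomous system (3) cannot reach an equilibrium in finite time. But $N'(u_0)\le0$ at a first zero, a contradiction. Thus $h'<0$ at all positive times.

Consequently, for every $L\ge1$,
$$\mu:=(\log A)'\ge0,\qquad g'=\lambda(1-g)+\mu g. \tag{6}$$

*Step 2: the shape of $g$.* By Step 1, $D$ is nonincreasing in both variables and concave in $\lambda$. Suppose $g(\lambda_1,u)<1$. By (5), $g<1$ on $[0,\lambda_1]\times[0,u]$. On this rectangle,
$$\phi:=-\log(1-g)=\lambda u-\log(D/h)$$
is convex in $\lambda$ and vanishes at $\lambda=0$. Therefore
$$\phi(\lambda_2,u)\le\kappa\,\phi(\lambda_1,u). \tag{7}$$
Moreover, $g/\lambda$ is always strictly decreasing in $\lambda$, by (4). Combining these facts with $g<\phi$ gives
$$\kappa<\frac{g(\lambda_2,u)}{g(\lambda_1,u)}<\kappa\,\Gamma\big(g(\lambda_1,u)\big)\qquad\text{for all }u>0. \tag{8}$$

*Step 3: proof of (a).* The first claim is (8) at $u=T$. At a matched pair, $\tilde g(\lambda_1,\tilde t)=q$ and $g(\lambda_1,t)=qz_1$. Hence
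$$R=\frac{z_2}{z_1}\cdot\frac{\tilde g(\lambda_2,\tilde t)/\tilde g(\lambda_1,\tilde t)}{g(\lambda_2,t)/g(\lambda_1,t)}.$$
Applying (8) to both models gives the second claim.

*Step 4: proof of (b).* We work on $(0,\lambda_1]\times(0,T]$. By Step 2 and (6), $g$ increases in both variables there, so $g\le z_1<1$. Also $0\le\mu g/g'<1$, so $\chi\in[0,1]$.

Let $o=g/(1-g)=e^\phi-1$. This function is convex in $\lambda$ and vanishes at $0$, so $o/\lambda$ is nondecreasing in $\lambda$. By (6), $\phi'=\lambda+\mu o$.

Define $S(\lambda)$ by $1-e^{-\lambda S(\lambda)}=g(\lambda,t)/g(\lambda,T)$. Then
$$S(\lambda)=\int_0^t\frac{g'(\lambda,u)\,du}{\lambda\,(g(\lambda,T)-g(\lambda,u))}=\int_0^t\frac{1+\mu o/\lambda}{1-e^{-\Delta}}\,du,$$
where $\Delta=\phi(\lambda,T)-\phi(\lambda,u)=\int_u^T(\lambda+\mu o)$. We show that the last integrand is strictly decreasing in $\lambda$. Write $\mathcal D=\lambda\,\partial_\lambda$.

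For the denominator, $\Delta/\lambda$ is nondecreasing in $\lambda$, so $\mathcal D\Delta\ge\Delta$. Thus
$$\mathcal D\log(1-e^{-\Delta})\ge\frac{\Delta}{e^\Delta-1}>e^{-\Delta}=\frac{1-g(\lambda,T)}{1-g(\lambda,u)}\ge\frac{1-z_1}{1-g(\lambda,u)}.$$

For the numerator, $\mathcal D\log g\le1$ gives
$$0\le\mathcal D\log(o/\lambda)=\frac{\mathcal D\log g}{1-g}-1\le\frac g{1-g}.$$
The quantity $(\mu o/\lambda)/(1+\mu o/\lambda)$ is nondecreasing in $\lambda$, and at $\lambda_1$ it equals $\mu g/g'\le\chi$. Therefore
$$\mathcal D\log(1+\mu o/\lambda)=\frac{\mu o/\lambda}{1+\mu o/\lambda}\,\mathcal D\log(o/\lambda)\le\frac{\chi z_1}{1-g(\lambda,u)}.$$

Since $\chi z_1\le1-z_1$, the integrand decreases strictly, and $S(\lambda_1)<S(\lambda_2)$. At a matched pair, $\tilde g(\lambda_1,\tilde t)=1-e^{-\lambda_1S(\lambda_1)}$. Applying (7) to the student gives
$$\tilde g(\lambda_2,\tilde t)\le1-e^{-\lambda_2S(\lambda_1)}<1-e^{-\lambda_2S(\lambda_2)}=\frac{g(\lambda_2,t)}{g(\lambda_2,T)}.$$
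This is the inequality $R<1$.

*Step 5: proof of (c).* We first show that $D(\lambda_2,u)<0$ for some $u$. Suppose not. Then $\int_0^\infty e^{\lambda_2r}|h'(r)|\,dr\le h(0)$, so
$$h(u)=h_\infty+O(e^{-\lambda_2u}). \tag{9}$$
Here $h_\infty>0$, because $0\le\omega\le h(0)$ keeps $\mathbf w$ bounded.

Let $\lambda_*<\lambda_2$ be the least eigenvalue with $b_k\ne0$. For $\lambda>\lambda_*$, (5) gives $|h-\omega|\le2h(0)e^{-\min(\lambda,\lambda_2)u}$. For $\lambda=\lambda_*$, the function $D(\lambda_*,u)$ has a strictly positive limit, since $\int e^{\lambda_*r}|h'|<\int e^{\lambda_2r}|h'|$. Hence, for some $c>0$,
$$\|\mathbf w\|^2=h_\infty^2\sum_kb_k^2-(c+o(1))\,e^{-\lambda_*u}.$$
The formula for $h$ in (3) now gives $h-h_\infty\asymp e^{-\lambda_*u}$, which contradicts (9).

Since $D$ is nonincreasing in time, $D(\lambda_2,u)$ therefore stays below a negative constant for large $u$. Let $d=\omega(\lambda_2,\cdot)-\omega(\lambda_1,\cdot)$. From $\omega'=\lambda(h-\omega)$ and (5),
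$$(e^{\lambda_1u}d)'=-(\lambda_1-\lambda_2)\,e^{(\lambda_1-\lambda_2)u}D(\lambda_2,u)\longrightarrow+\infty.$$
So $d(T)>0$ for all large $T$, which means $z_2>z_1$.

The lower bound in (a) then exceeds $1$ when $q$ is small. Matched pairs with arbitrarily small $q$ exist, because $g(\lambda_1,\cdot)$ and $\tilde g(\lambda_1,\cdot)$ both start at $0$ with positive derivative. ∎

### B.3 Orthogonal outputs

**Theorem B.2.** *Consider a network with orthogonal outputs and $L\ge2$. Put $\nu=2-2/L$.*

*(a) We have $R<1$ for all $\alpha>0$, all $T>0$ and all matched pairs if and only if $\lambda_1b_1^\nu\ge\lambda_2b_2^\nu$.*

*(b) Suppose $\lambda_1b_1>\lambda_2b_2$. Choose $T$ and the matched pair so that $z_1,q\in(0,1)$ stay fixed as $\alpha\to0$. If $L=2$, then $R\asymp\alpha^2\log(1/\alpha)$. If $L\ge3$, then*
$$R\sim\frac{\kappa I_L}{z_1b_1}\,\alpha^L,\qquad I_L=\int_0^\infty(1+u^2)^{-(L-1)/2}\,du.$$

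**Proof.** By (2), each direction has $\beta=wa^{L-1}$ with $a^2=\alpha^2+w^2$, and
$$\dot\beta_k=\lambda_k\,m_\alpha(\beta_k)\,(b_k-\beta_k),\qquad m_\alpha(\beta)=a^{2L-2}+(L-1)w^2a^{2L-4}. \tag{10}$$
In particular, $\beta_k$ increases to $b_k$. The function $m_\alpha(\beta)$ increases in $\beta\ge0$, and it satisfies $m_{c\alpha}(c^L\beta)=c^{2L-2}m_\alpha(\beta)$.

It also increases strictly in $\alpha$. This is clear at $\beta=0$. For $\beta>0$, put $\xi=w/a\in(0,1)$, so that
$$\beta=\alpha^L\xi(1-\xi^2)^{-L/2},\qquad m_\alpha(\beta)=\beta^\nu\xi^{-\nu}\big(1+(L-1)\xi^2\big).$$
At fixed $\beta$, the first equation shows that $\xi$ decreases in $\alpha$. The second expression has $\xi$-derivative $\nu\beta^\nu\xi^{-\nu-1}(\xi^2-1)<0$, which proves the claim. The same formulas show that $m_\alpha(\beta)\downarrow L\beta^\nu$ as $\alpha\downarrow0$.

*Proof of (a).* Let $K_k(u)=\lambda_km_\alpha(\beta_k(u))$. The residual $b_k-\beta_k$ decays at rate $K_k$, so (1) becomes
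$$S_k(t)=\int_0^t\frac{b_k-\beta_k(u)}{\beta_k(T)-\beta_k(u)}\,du=\int_0^t\frac{du}{1-\exp\big(-\int_u^TK_k\big)}. \tag{11}$$

Suppose $\lambda_1b_1^\nu\ge\lambda_2b_2^\nu$. Put $c_k=\lambda_k^{1/(2L-2)}$, $x_k=c_k^L\beta_k$ and $y_k=c_k^Lb_k=(\lambda_kb_k^\nu)^{1/\nu}$. Then
$$\dot x_k=m_{c_k\alpha}(x_k)\,(y_k-x_k),\qquad K_k=m_{c_k\alpha}(x_k).$$
Since $c_1>c_2$ and $y_1\ge y_2$, the first vector field exceeds the second on $[0,y_2)$. Hence $x_1\ge x_2$ and $K_1>K_2$ at all times. By (11), $S_1<S_2$, so $R<1$.

Suppose instead that $\lambda_1b_1^\nu<\lambda_2b_2^\nu$. For small $\alpha$ we have $\lambda_1m_\alpha(b_1)<\lambda_2m_\alpha(b_2)$, so $K_1(T)<K_2(T)$ for large $T$. As $t\uparrow T$, (11) gives
$$S_k(t)\sim\frac1{K_k(T)}\log\frac1{T-t}.$$
So $S_1(t)>S_2(t)$ for $t$ close to $T$, and $R>1$ there.

*Proof of (b).* Let $\Theta=I_L\alpha^{2-L}$ if $L\ge3$, and $\Theta=\log(1/\alpha)$ if $L=2$. Substituting $w$ for $\beta$ gives
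$$J(\beta):=\int_0^\beta\frac{dx}{m_\alpha(x)}=\alpha^{2-L}\int_0^{w/\alpha}(1+u^2)^{-(L-1)/2}\,du.$$
Thus $J(\beta)\sim\Theta$ for every fixed $\beta>0$.

A direction with target $b$ reaches a fixed level $\beta<b$ at time $\int_0^\beta dx/(\lambda m_\alpha(x)(b-x))$. For any fixed $\delta>0$, the range $x\ge\delta$ contributes $O(1)$ to this integral. Letting $\delta$ be arbitrarily small, we find
$$t\sim T\sim\frac{\Theta}{\lambda_1b_1},\qquad T-t=O(1),\qquad\tilde t\sim\frac\Theta{\lambda_1z_1b_1}. \tag{12}$$

Consider the teacher along direction $2$, and let $\varrho=\lambda_2b_2/(\lambda_1b_1)<1$. By (10), $\frac d{du}J(\beta_2)=\lambda_2(b_2-\beta_2)$. So $J(\beta_2(T))\le(\varrho+o(1))\Theta$, which forces $\beta_2(T)\to0$. It follows that $J(\beta_2(t))$ and $J(\beta_2(T))$ are both asymptotic to $\varrho\Theta$, and that they differ by $O(1)$.

- If $L\ge3$, then $w_2/\alpha$ has the same finite positive limit at times $t$ and $T$. Hence $\beta_2(T)/\beta_2(t)\to1$.
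- If $L=2$, then $\beta=\frac{\alpha^2}2\sinh(2J(\beta))$. Hence $\beta_2(T)/\beta_2(t)\asymp1$ and $\beta_2(T)=\alpha^{2-2\varrho+o(1)}$.

In both cases the student satisfies $J(\tilde\beta_2(\tilde t))\le\lambda_2\beta_2(T)\,\tilde t=o(\alpha^{2-L})$. So $\tilde w_2/\alpha\to0$, and $m_\alpha(\tilde\beta_2)\sim\alpha^{2L-2}$ uniformly on $[0,\tilde t]$. By (10) and (12),
$$\frac{\tilde\beta_2(\tilde t)}{\beta_2(T)}=1-\exp\Big(-\lambda_2\int_0^{\tilde t}m_\alpha(\tilde\beta_2)\Big)\sim\frac{\kappa\,\alpha^{2L-2}\,\Theta}{z_1b_1}.$$
Multiplying by $\beta_2(T)/\beta_2(t)$ gives the claim. ∎

## C Proofs for the cross-entropy loss

### C.1 Logistic regression

Let $\sigma(x)=1/(1+e^{-x})$, and define
$$V(x)=1+\frac{x-2}{1+e^x},\qquad\theta_\tau(x)=\frac1\tau\tanh\frac x{2\tau}.$$

**Theorem C.1.** *Let the teacher be a linear model trained from zero by gradient flow on the logistic loss.*

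*(a) Let $\mathbf x=\boldsymbol\Sigma^{1/2}\mathbf z$, where $\boldsymbol\Sigma\succ0$ and $\mathbf z$ is rotation invariant with identity covariance. Let $y\in\{0,1\}$ have any joint law with $\mathbf x$ such that $\mathbb E[y\langle\mathbf v_k,\mathbf x\rangle]\neq0$ for $k=1,2$. Suppose the teacher uses the population loss, and the student follows gradient flow on $\frac12\mathbb E\langle\tilde{\boldsymbol\beta}-\boldsymbol\beta(T),\mathbf x\rangle^2$. Then every matched pair has $R<1$.*

*(b) Let the training inputs be $\sqrt{\lambda_k}\,\mathbf v_k$, with binary labels. Let the student follow gradient flow on the cross-entropy loss, with both models' logits divided by $\tau>0$. Then $R<1$ for all $\lambda_1>\lambda_2$, all $T$ and all matched pairs if and only if*
$$V(x)\,\theta_\tau(x)\le1\quad\text{for all }x>0. \tag{13}$$
*The temperatures satisfying (13) form an interval $[\tau^\star,\infty)$ with $1<\tau^\star\le1+e^{-3}$.*

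**Proof of (a).** Let $Z$ be one coordinate of $\mathbf z$, and let $\rho^2=\sum_k\lambda_k\beta_k^2$. Rotation invariance gives
$$\mathbb E[\sigma(\langle\boldsymbol\beta,\mathbf x\rangle)\,\mathbf x]=c(\rho)\,\boldsymbol\Sigma\boldsymbol\beta,\qquad c(\rho)=\mathbb E\Big[Z^2\int_0^1\sigma'(r\rho Z)\,dr\Big].$$
The function $c$ is positive, continuous and nonincreasing, because $\sigma'(x)$ decreases in $|x|$.

With $\mathbf b=\boldsymbol\Sigma^{-1}\mathbb E[y\mathbf x]$, the teacher solves $\dot\beta_k=\lambda_k(b_k-c\beta_k)$. Measure its time by $\int c\,dt$, and put $h=1/c$. Then $\beta_k=b_k\,\omega(\lambda_k,\cdot)$, with $\omega$ as in (4).

Let $v=h-\omega=\omega'/\lambda$. Until one of the functions $v(\lambda_k,\cdot)$ first vanishes, every $|\beta_k|$ is nondecreasing, and so is $h$. Up to and including that time, integration by parts gives
$$v(\lambda,u)=h(0)e^{-\lambda u}+\int_0^ue^{-\lambda(u-r)}\,dh(r)>0.$$
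So no such time exists. Thus $h$ is nondecreasing throughout, and $v$ is positive and decreasing in $\lambda$.

Integrating $\omega'=\lambda v$ from $u$ to $T$ gives
$$\frac{\omega(\lambda,T)-\omega(\lambda,u)}{v(\lambda,u)}=1-e^{-\lambda(T-u)}+\frac1{v(\lambda,u)}\int_u^T\big(1-e^{-\lambda(T-r)}\big)\,dh(r).$$
The right side increases strictly in $\lambda$. The student has $G_k(x)=\lambda_k(\beta_k(T)-x)$, so the integrand in (1) is the reciprocal of the left side at $\lambda=\lambda_k$. Hence $S_1<S_2$. ∎

**Proof of (b).** Put $r=1-\sigma$ and $P(x)=\sigma(x/\tau)$. On a training point with eigenvalue $\lambda$, the teacher's margin $f=\sqrt\lambda\,|\beta|$ solves $\dot f=\lambda r(f)$. At time $u$ it is therefore given by
$$X(f)=\lambda u,\qquad X(x):=x+e^x-1.$$
Let $F$ be the margin at time $T$. The student's margin solves $\dot{\tilde f}=\frac\lambda\tau(P(F)-P(\tilde f))$. By (1), its hitting time is
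$$S(\lambda)=\tau\int_0^t\frac{du}{Q},\qquad Q=\frac{P(F)-P(f)}{r(f)}. \tag{14}$$

*Step 1: identities.* We have $V=Xr$ and $X'/X=1/V$. With $\mathcal D=\lambda\,\partial_\lambda$, it follows that $\mathcal Df=V(f)>0$ and $\mathcal DF=V(F)>0$.

Let $\Phi=\sigma V$. Direct differentiation gives $P''=-\theta_\tau P'$, $V'=1-\Phi$, and
$$\Phi'=\sigma\,(1-V\theta_1),\qquad1-V(x)\theta_1(x)=\frac{4e^x-x(e^x-1)}{(1+e^x)^2}.$$
Let $f^\star$ be the positive solution of $x(1-e^{-x})=4$. Then $\Phi$ increases strictly on $(0,f^\star)$ and decreases strictly afterwards.

These formulas show that (13) fails at $\tau=1$. It holds at $\tau=1+e^{-3}$, because $V\le1+e^{-3}$ and $\theta_\tau\le1/\tau$. Since $\theta_\tau(x)$ is continuous and strictly decreasing in $\tau$, the claim about $\tau^\star$ follows.

Finally, $\mathcal DQ=H(f,F)/r(f)$, where
$$\begin{aligned}H(f,F)&=P'(F)V(F)-P'(f)V(f)+\Phi(f)\big(P(F)-P(f)\big)\\&=\int_f^FP'(x)\big[1-V(x)\theta_\tau(x)+\Phi(f)-\Phi(x)\big]\,dx.\end{aligned} \tag{15}$$

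*Step 2: sufficiency.* Assume (13), so that $\tau>1$. We show that $H(f,F)>0$ for all $0<f<F$. Every such pair arises from some choice of $\lambda$ and $u<T$. There are three cases.

First, suppose $\Phi(F)\ge\Phi(f)$. Write
$$Q=\Big(1-\frac{r(F)}{r(f)}\Big)\cdot\frac{P(F)-P(f)}{\sigma(F)-\sigma(f)}.$$
Applying $\mathcal D$ to the first factor gives $\frac{r(F)}{r(f)}(\Phi(F)-\Phi(f))\ge0$. The second factor is a secant slope of $P\circ\sigma^{-1}$. That function is strictly convex on $(1/2,1)$, since $(\log(P'/\sigma'))'=\theta_1-\theta_\tau>0$. Both endpoints of the secant move right at positive speed as $\lambda$ grows, so the slope has positive derivative. Hence $H>0$.

Second, suppose $f\ge f^\star$. Then $\Phi(f)>\Phi(x)$ for $x>f$, and the integrand in (15) is positive by (13).

Third, suppose $f<f^\star$ and $\Phi(F)<\Phi(f)$. There is then a point $\bar f\in(f^\star,F)$ with $\Phi(\bar f)=\Phi(f)$. By (15), $H(f,F)=H(f,\bar f)+H(\bar f,F)$. The two terms are positive by the first two cases.

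So $Q$ increases strictly in $\lambda$. By (14), $S$ decreases strictly, and $R<1$.

*Step 3: necessity.* Suppose $V\theta_\tau>1$ at some point. Near that point, $(\log(XP'))'=1/V-\theta_\tau<0$. So there are $F_1>F_2$ with $X(F_1)P'(F_1)<X(F_2)P'(F_2)$.

Take $T=1$ and $\lambda_k=X(F_k)$, so that $F_k$ is the teacher's final margin on point $k$. As $u\uparrow T$, we have $Q\sim\lambda_kP'(F_k)(T-u)$. Hence
$$S(\lambda_k)\sim\frac{\tau}{\lambda_kP'(F_k)}\log\frac1{T-t}\qquad(t\uparrow T).$$
For $t$ close to $T$, this gives $S(\lambda_1)>S(\lambda_2)$, so $R>1$. ∎

### C.2 Nonlinear networks

Write a network's logits at step $j$ as $\mathbf f_j(\mathbf W_j\mathbf x)$. The map $\mathbf f_j$ contains the biases, the activations, all later layers and any temperature, and it may be updated by any rule. The first layer starts at zero and takes gradient steps of arbitrary sizes $\eta_j>0$ on the population cross-entropy loss. Time is the sum of the step sizes used so far.

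Assume that all these maps, for both models, are twice continuously differentiable, with Jacobians that are bounded by $B_1$ and $B_2$-Lipschitz in operator norm. This holds for tanh, softplus or GELU networks with bounded upper-layer weights. Put $C=B_1^2/2+\sqrt2B_2$, and for the teacher let
$$M_k(t)=\max_{u\le t}\|\mathbf W(u)\mathbf v_k\|.$$

**Theorem C.2.**

*(a) Suppose that $\langle\mathbf v_k,\mathbf x\rangle$ has mean zero given the other coordinates of $\mathbf x$ in the eigenbasis. Then, for arbitrary labels,*
$$\|\tilde{\mathbf W}(\tilde t)\mathbf v_k\|\le(e^{C\lambda_k\tilde t}-1)\,\|\mathbf W(T)\mathbf v_k\|.$$

*(b) Suppose that $\mathbf x\sim\mathcal N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\succ0$, and that the conditional law of the label depends only on $\langle\mathbf b,\mathbf x\rangle$, for some $\mathbf b=\sum_kb_k\mathbf v_k\neq0$. Then there is a function $U$, the same for all $k$, such that*
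$$e^{-C\lambda_kt}\,\lambda_k|b_k|\,U(t)\le M_k(t)\le e^{C\lambda_kt}\,\lambda_k|b_k|\,U(t).$$

*(c) In the setting of (b), let $t\le T$ satisfy $M_1(t)>0$, and let $\tilde t$ be any student time. Put $q=M_1(t)/M_1(T)$ and $s=C\lambda_1\max(T,\tilde t)$. Then*
$$\|\tilde{\mathbf W}(\tilde t)\mathbf v_2\|\le\kappa\,\frac{se^{5s}}q\,M_2(t).$$

**Proof.** For a probability vector $\mathbf p$, let
$$\Psi_j(\mathbf u,\mathbf p)=\nabla\mathbf f_j(\mathbf u)^\top\big(\operatorname{softmax}(\mathbf f_j(\mathbf u))-\mathbf p\big).$$
With target probabilities $\mathbf p(\mathbf x)$, the first-layer gradient is $\mathbb E[\Psi_j(\mathbf W_j\mathbf x,\mathbf p(\mathbf x))\,\mathbf x^\top]$.

The softmax is $\frac12$-Lipschitz, and any two probability vectors are within $\sqrt2$ of each other. So $\Psi_j$ is bounded and $C$-Lipschitz in $\mathbf u$. For the student, it is also $B_1^2/2$-Lipschitz, hence $C$-Lipschitz, in the teacher's first-layer output.

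*Proof of (a).* Let $\xi=\langle\mathbf v_k,\mathbf x\rangle$. The student's gradient along $\mathbf v_k$ is $\mathbb E[\xi\Psi_j]$. If we replace $\mathbf x$ by $\mathbf x-\xi\mathbf v_k$ inside $\Psi_j$, this expectation vanishes.

The replacement changes $\Psi_j$ by at most $C|\xi|(n_j+n)$, where $n_j=\|\tilde{\mathbf W}_j\mathbf v_k\|$ and $n=\|\mathbf W(T)\mathbf v_k\|$. Since $\mathbb E\xi^2=\lambda_k$,
$$n_{j+1}+n\le(1+C\lambda_k\eta_j)(n_j+n).$$
Iterating from $n_0=0$ proves (a).

*Proof of (b).* Let $\zeta=\langle\mathbf b,\mathbf x\rangle$, with variance $\gamma=\mathbf b^\top\boldsymbol\Sigma\mathbf b$. Write $\mathbf x=\boldsymbol\Sigma\mathbf b\,\zeta/\gamma+\mathbf x_\perp$. The Gaussian vector $\mathbf x_\perp$ is independent of $\zeta$ and has covariance $\boldsymbol\Sigma-\boldsymbol\Sigma\mathbf b\mathbf b^\top\boldsymbol\Sigma/\gamma$.

The teacher's target depends only on $\zeta$. So Gaussian integration by parts in $\mathbf x_\perp$ gives
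$$\mathbb E[\Psi_j\,\mathbf x^\top]=\mathbf H_j\mathbf W_j\boldsymbol\Sigma-\mathbf c_j\mathbf b^\top\boldsymbol\Sigma,$$
where
$$\mathbf H_j=\mathbb E[\partial_{\mathbf u}\Psi_j],\qquad\|\mathbf H_j\|\le C,\qquad\mathbf c_j=\big(\mathbf H_j\mathbf W_j\boldsymbol\Sigma\mathbf b-\mathbb E[\zeta\Psi_j]\big)/\gamma.$$
Summing the gradient steps, we obtain
$$\mathbf W_j\mathbf v_k+\lambda_k\sum_{i<j}\eta_i\mathbf H_i\mathbf W_i\mathbf v_k=\lambda_kb_k\sum_{i<j}\eta_i\mathbf c_i.$$

Let $U(t)$ be the maximum of $\|\sum_{i<j}\eta_i\mathbf c_i\|$ over the steps $j$ up to time $t$. The triangle inequality gives $\lambda_k|b_k|U(t)\le(1+C\lambda_kt)M_k(t)$, which implies the lower bound. For the same steps it also gives
$$\|\mathbf W_j\mathbf v_k\|\le\lambda_k|b_k|U(t)+C\lambda_k\sum_{i<j}\eta_i\|\mathbf W_i\mathbf v_k\|.$$
By induction, $\|\mathbf W_j\mathbf v_k\|\le\lambda_k|b_k|U(t)\prod_{i<j}(1+C\lambda_k\eta_i)$, which implies the upper bound.

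*Proof of (c).* Part (b) along direction $1$ gives $U(T)\le e^{2s}U(t)/q$. Part (b) along direction $2$ then gives $M_2(T)\le e^{4s}M_2(t)/q$. Gaussian inputs satisfy the hypothesis of (a), so
$$\|\tilde{\mathbf W}(\tilde t)\mathbf v_2\|\le(e^{\kappa s}-1)\,M_2(T)\le\kappa\,se^{s}\cdot\frac{e^{4s}}q\,M_2(t).\qquad∎$$
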